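\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Sum}{\mathrm{Sum}}
\newcommand{\NB}{\mathrm{NB}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Almost Instance-optimal Summation\\
in the Shuffle Model of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Luo, Fanti, Shi, and Yi showed that integers $x_1,\dots,x_n\in\{0,\dots,U\}$
can be summed privately in one round of the shuffle model, with error
$O(\max_i x_i\cdot\log\log U/\eps)$ and $1+o(1)$ messages per user. Their proof
relies on a protocol of Ghazi et al.\ whose privacy analysis goes through an
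integer change of basis for correlated noise. We give a proof from first
principles in about two pages. Noise is placed on the signed powers of two, and
each dummy value is sent together with its negated binary digits. Privacy then
follows from one identity between multisets and a short estimate for the negative
binomial distribution. The proof also saves a factor of $\log n$ in the message
overhead.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the \textit{shuffle model} of \textit{differential privacy} (DP)
\cite{BEM17,CSU19,EFM19}, every user turns their input into a few messages, and
an untrusted analyzer receives all messages in random order. What the analyzer
sees must barely depend on any one input. In the \textit{summation} problem, the
dataset is $D=(x_1,\dots,x_n)\in\{0,\dots,U\}^n$, and the analyzer wants to
estimate $\Sum(D)=\sum_i x_i$. Ghazi, Kumar, Manurangsi, Pagh, and Sinha
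\cite{GKMPS21} obtained the worst-case optimal error $O(U/\eps)$ with $1+o(1)$
messages per user in expectation.

\textbf{Instance-Awareness.~}
The a priori bound $U$ can be far larger than $\Max(D)=\max_i x_i$. The main
theorem of Dong, Luo, Fanti, Shi, and Yi \cite[Theorem~5.1]{DLFSY24} gives a
one-round $(\eps,\delta)$-DP protocol whose error scales with $\Max(D)$ instead,
still with $1+o(1)$ messages per user for large $n$. Its bounds are in the first
row of Table~\ref{tab:comparison}.

Their argument is a short reduction to the protocol of \cite{GKMPS21}, and most
of the work lies in proving that protocol private. That proof
\cite[Section~4]{GKMPS21} writes the zero-sum noise as a matrix, constructs an
integer right inverse with small columns, and uses it to simulate the analyzer's
view from noisy linear queries. It also needs a negative binomial mechanism for
such queries, and a separate lemma on the correlation between the noise that
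cancels and the noise that does not. We know of no simpler proof of the theorem
in the literature.

\textbf{Problem Statement.~}
Can the guarantees of \cite{DLFSY24} be proved by a short, direct argument that
uses no other summation protocol?

\subsection{Our results}

We give such an argument (Theorem~\ref{th:sum}). We keep the domain partition of
\cite{DLFSY24} and change the noise, so that privacy can be checked directly on
the shuffled multiset.

\begin{table}[ht]
\centering
\small
\renewcommand\arraystretch{2.1}
\begin{tabular}{c|c|c}
\hline
Mechanism & Error, with probability $1-\beta$ & Expected messages per user\\
\hline\hline
\cite{DLFSY24} &
$O\Big(\dfrac{\Max(D)}{\eps}\log\dfrac{\log U}{\beta}\Big)$ &
$1+O\Big(\dfrac{\log U\,\log^2 n\,\log(1/\delta)}{\eps\sqrt n}\Big)$\\
\hline
Theorem~\ref{th:sum} &
$O\Big(\dfrac{\Max(D)}{\eps}\log\dfrac{\log \Max(D)}{\beta}\Big)$ &
$1+O\Big(\dfrac{\log U\,\log n\,\log(1/\delta)}{\eps\sqrt n}\Big)$\\
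\hline
\end{tabular}
\caption{One-round $(\eps,\delta)$-DP sum estimation for $\eps=O(1)$. In both
protocols a message is a value of $O(\min(\log n,\log U))$ bits together with a
sub-domain label.}
\label{tab:comparison}
\end{table}

The table makes explicit two conventions that are implicit in the statement of
\cite[Theorem~5.1]{DLFSY24}. First, its bit count leaves out the label, which
takes $O(\log\log U)$ bits \cite[Section~5.2]{DLFSY24}. We use the same label.
Second, its proof needs $\eps=O(1)$, which is a hypothesis of
\cite[Theorems~1 and~2]{GKMPS21}.\footnote{Some bound on $\eps$ is necessary. Fix
$n=2$, $\beta=1/4$ and $\delta$, take $U$ large, and let $\eps\to\infty$. The
stated bounds would let the analyzer recover the exact sum, with probability at
least $1/2$, from $O(1)$ messages of $O(\log\log U)$ bits. There are only
$\mathrm{polylog}\,U$ such views, but at least $U$ possible sums.}
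Our privacy and error bounds hold for every $\eps>0$, and
Theorem~\ref{th:sum} shows how the communication grows when $\eps$ is large.

\subsubsection{Contributions}

\textbf{(1) Privacy from one identity.}
Identity~\eqref{eq:identity} turns any user's message into any other by inserting
and deleting noise. It replaces the change of basis, the linear-query mechanism,
the correlation lemma, and parallel composition. Of the earlier privacy analysis
we need only the effect of shifting one negative binomial variable by one, which
we prove in Lemma~\ref{lm:shift}.

\smallskip\noindent
\textbf{(2) Error without a clipping threshold.}
Our analyzer keeps or discards each sub-domain separately, so the total error is
a single geometric series.

\smallskip
The simplification costs a constant factor: our threshold has the constant $129$
where that of \cite{DLFSY24} has $1.3$. We have not optimized constants and make
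no claim about practical performance.

\section{Related Work}

For worst-case error, randomized rounding was used in the shuffle model by
\cite{CSU19,BBGN19}, and error $O(U/\eps)$ with few messages was reached in
\cite{BBGN20,GMPV20}. We follow the correlated-noise template, introduced for
counting in \cite{GKMP20} and extended to sums in \cite{GKMPS21}. In it, users
send their data, shares of geometric noise, and negative binomial numbers of
zero-sum ``atoms''. Lemma~\ref{lm:shift} is a version of
\cite[Theorem~13]{GKMP20}. Giving the binary digits geometrically decreasing
privacy budgets is due to \cite{GGK20}. The pure-DP counting protocol of
\cite{GKM24} is analyzed by shifting noise counts, as ours is, and is applied
there digit by digit to real sums. Both of these digit-by-digit protocols send
polylogarithmically many messages per user.

For instance-specific error, \cite{DY23} obtained
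$O(\Max(D)\log\log\Max(D)/\eps)$ in the central model, and \cite{HLY21} proposed
a two-round shuffle protocol. The dyadic partition, and the test of each noisy
sub-domain sum against its own error bound, come from \cite{DLFSY24}. Applying
that test term by term is ordinary hard thresholding \cite{DJ94}. What we add is
the choice of atoms in Section~\ref{sec:noise} and the identity that they satisfy.

\section{Preliminaries}

We write $\log$ for the base-2 logarithm. Inside $O(\cdot)$, every logarithm is
read as at least $1$. Multisets are written additively, and a message is
identified with the multiset that contains it once.

\subsection{Differential Privacy}

For discrete random variables $X$ and $Y$, write $X\preceq_{\eps,\delta}Y$ if
$\Pr[X\in E]\le e^{\eps}\Pr[Y\in E]+\delta$ for every set $E$.

\begin{definition}[Shuffle-DP]
Let $\mathcal M(D)$ be the multiset of all messages sent on input $D$. A protocol
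is $(\eps,\delta)$-DP if $\mathcal M(D)\preceq_{\eps,\delta}\mathcal M(D')$
whenever $D$ and $D'$ differ in one entry.
\end{definition}

The relation $\preceq_{\eps,\delta}$ is preserved when the same function is
applied to both sides, and when both sides are averaged over a random parameter.
Substituting one inequality into another gives
\begin{equation}
\label{eq:chain}
X\preceq_{\eps',\delta'}Y\preceq_{\eps'',\delta''}Z
\quad\Longrightarrow\quad
X\preceq_{\eps'+\eps'',\ \delta'+e^{\eps'}\delta''}Z .
\end{equation}

\subsection{Noise Distributions}

For real $r,a>0$, the negative binomial distribution $\NB(r,a)$ on
$\{0,1,2,\dots\}$ has mass function and generating function
\[
f(z)=\binom{z+r-1}{z}(1-e^{-a})^r e^{-az},
\qquad
\mathbb E[s^Z]=\Big(\frac{1-e^{-a}}{1-se^{-a}}\Big)^{r}.
\]
Hence its mean is $r/(e^a-1)\le r/a$, and a sum of $n$ independent $\NB(r/n,a)$
variables has distribution $\NB(r,a)$. The case $r=1$ is the geometric
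distribution, for which $\Pr[Z>s]\le e^{-as}$ for all $s\ge0$.

\begin{lemma}[Shifting by one]
\label{lm:shift}
Let $Z\sim\NB(r,a)$ with $r\ge1$. Then $Z+1\preceq_{a,0}Z$. If $a\le1/4$, then
also $Z\preceq_{3a,\,e^{-r/4}}Z+1$.
\end{lemma}

\begin{proof}
For $z\ge1$,
\[
\frac{\Pr[Z=z]}{\Pr[Z+1=z]}=\frac{f(z)}{f(z-1)}=e^{-a}\Big(1+\frac{r-1}{z}\Big).
\]
This ratio is at least $e^{-a}$, which gives the first claim. For $z\ge r/(4a)$
it is at most $e^{-a}(1+4a)\le e^{3a}$. The second claim follows, because
Markov's inequality and $1+e^{-a}\ge e^{1/2}$ give
\[
\Pr[Z<r/(4a)]\le e^{r/4}\,\mathbb E[e^{-aZ}]
=e^{r/4}(1+e^{-a})^{-r}\le e^{-r/4}.\qedhere
\]
\end{proof}

We also use Hoeffding's inequality \cite{Hoe63}: if $R$ is a sum of at most $n$
independent mean-zero variables, each confined to an interval of length $h$, then
$\Pr[|R|>s]\le2\exp(-2s^2/(nh^2))$ for all $s>0$.

\section{A Straw-man Protocol}

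This section is motivation only. Suppose that the inputs lie in $[0,1]$, and that
each user sends the terms of their binary expansion, so that $5/8$ is sent as
$1/2$ and $1/8$. The sum of the messages $\pm2^{-k}$ can be protected by adding a
geometric number of messages of each sign. Zero-sum noise then hides how many
messages of each sign there are. As in \cite{GGK20}, position $k$ can be given a
budget of order $(2/3)^k\eps$, since both the budgets and the resulting errors
$(3/4)^k/\eps$ are summable. The drawback is that every user sends many messages.

We move this cost from the real values to a small number of dummy values. A real
$5/8$ is sent as one message. A dummy $5/8$ is sent along with $-1/2$ and $-1/8$,
and so does not affect the sum. After shuffling, a real value looks like a dummy
whose digits are missing, and missing digits are exactly what the straw-man's
noise hides.

\section{Our Protocol}
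\label{sec:sum}

\subsection{Domain Partitioning}

Let $L=\lceil\log U\rceil$. The sub-domains are $I_0=\{0,1\}$ and
$I_j=\{2^{j-1}+1,\dots,2^j\}$ for $1\le j\le L$. Let $S_j$ be the sum of the
inputs that lie in $I_j$, so that $\Sum(D)=\sum_jS_j$.

Let $b$ be the least nonnegative integer with $2^b\ge\min(U,\eps\sqrt n)$, and let
$V$ be the set of multiples of $2^{-b}$ in $[0,1]$. A message is a pair $(j,v)$
with \emph{label} $j\in\{0,\dots,L\}$ and \emph{value} $v\in V\cup(-V)$.

A user with $x_i\in I_j$ rounds $x_i/2^j$ at random to one of the two adjacent
points of $V$, so that the result $v_i$ has mean $x_i/2^j$. A number already in
$V$ is left unchanged. The user's \emph{data message} is $y_i=(j,v_i)$.

\subsection{Digits and Dummies}
\label{sec:noise}

A \emph{digit} is a message $(j,\pm2^{-k})$ with $0\le k\le b$. Let $F_j$ be the
set of all $2(b+1)$ digits with label $j$. For $y=(j,v)$ with $v\in V$, write
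$v=\sum_{k\in K}2^{-k}$ with $K\subseteq\{0,\dots,b\}$, and put
\[
T_y=\{(j,-2^{-k}):k\in K\}\subseteq F_j,
\qquad
A_y=y+T_y .
\]
Thus $A_y$ is a dummy copy of $y$ together with its negated digits. The values in
$A_y$ sum to zero, and so do those in $F_j$. Set
\[
\eps_k=\frac{\eps}{16}\Big(\frac23\Big)^k,
\qquad
a=\frac{\min(\eps,1)}{16},
\qquad
r=4\ln\frac3\delta .
\]
The noise consists of copies of the following multisets, called \emph{atoms}.
Each entry of the list is sampled separately, even if two entries coincide as
multisets.
\begin{center}
\renewcommand\arraystretch{1.2}
\begin{tabular}{l|l|c}
\hline
Atom $P$ & One for each & Parameters $(r_P,a_P)$\\
\hline\hline
the single digit $(j,\pm2^{-k})$ & label $j$, position $k$, and sign & $(1,\eps_k)$\\
$F_j$ & label $j$ & $(r,a)$\\
$A_y$ & $y\in\{0,\dots,L\}\times V$ & $(r,a)$\\
\hline
\end{tabular}
\end{center}

\subsection{Thresholding and Analysis}

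The analyzer estimates each $S_j$ and keeps the estimate only if it exceeds
\[
\theta_j=\frac{129\cdot2^j\,t_j}{\eps},
\qquad\text{where}\quad
t_j=\ln\frac{6(j+2)^2}{\beta}>3 .
\]
Algorithms~\ref{alg:randomizer} and~\ref{alg:analyzer} give the whole one-round
protocol, which we call $\mathrm{DigitSumDP}$.

\begin{algorithm}[ht]
\KwIn{$x_i$, $\eps$, $\delta$, $n$, $U$}
Send the data message $y_i$\;
\For{each atom $P$}{
  Draw $z\sim\NB(r_P/n,a_P)$ independently, and send $z$ copies of $P$\;
}
\caption{Randomizer of $\mathrm{DigitSumDP}$.}
\label{alg:randomizer}
\end{algorithm}

\begin{algorithm}[ht]
\KwIn{the shuffled messages, $\eps$, $\beta$, $U$}
\For{$j\gets0,1,\dots,L$}{
  $\widetilde S_j\gets 2^j\cdot(\text{sum of the values of all messages with label }j)$\;
}
\Return $\sum_{j:\,\widetilde S_j>\theta_j}\widetilde S_j$\;
\caption{Analyzer of $\mathrm{DigitSumDP}$.}
\label{alg:analyzer}
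\end{algorithm}

\begin{theorem}
\label{th:sum}
Let $\eps>0$ and $\delta,\beta\in(0,1)$, let $n$ and $U$ be positive integers, and
put $B=\min\{\log((1+\eps)n),\log U\}$. On datasets $D\in\{0,\dots,U\}^n$,
$\mathrm{DigitSumDP}$ has the following guarantees, with absolute implied
constants.
\begin{enumerate}
\item The shuffled messages are $(\eps,\delta)$-DP.
\item Except with probability at most $\beta$, the output differs from $\Sum(D)$ by
\[
O\Big(\frac{\Max(D)}{\eps}\log\frac{\log(2+\Max(D))}{\beta}\Big),
\quad\text{and hence by}\quad
O\Big(\frac{\Max(D)}{\eps}\log\frac{\log U}{\beta}\Big).
\]
\item A message consists of an $O(B)$-bit value and its label. The expected number
of messages per user is
\[
1+O\Big((1+\eps)^2\cdot\frac{B\,\log U\,\log(1/\delta)}{\eps\sqrt n}\Big).
\]
In particular, for $\eps=O(1)$ this is
$1+O\big(\log U\log n\log(1/\delta)/(\eps\sqrt n)\big)$, and values have
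$O(\min(\log n,\log U))$ bits.
\end{enumerate}
\end{theorem}

\begin{proof}
Summing over the users, the analyzer receives
\[
\mathcal M(D)=y_1+\dots+y_n+W,
\qquad
W=\sum_P Z_P\cdot P,
\]
where the counts $Z_P\sim\NB(r_P,a_P)$ are independent of one another and of the
data messages.

\medskip\noindent\textit{Privacy.}
Let $N$ be any fixed multiset. Adding an atom $P$ to $N+W$ is the same as
replacing $Z_P$ by $Z_P+1$. We apply Lemma~\ref{lm:shift} to $Z_P$ and average
over the other counts. Since $e^{-r/4}=\delta/3$, this gives two rules:
\begin{align*}
\text{(delete)}&&N+P+W&\preceq_{a_P,\,0}N+W
  &&\text{for every atom }P,\\
\text{(insert)}&&N+W&\preceq_{3a,\,\delta/3}N+P+W
  &&\text{for }P=F_j\text{ or }P=A_y.
\end{align*}

Let $D$ and $D'$ differ in the input of one user. Round the other inputs in the
same way in both datasets, and fix all rounding outcomes. The two views are then
$M+y+W$ and $M+y'+W$, for a fixed multiset $M$ and data messages $y$ and $y'$,
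whose labels may differ. If $j$ is the label of $y$, then
\begin{equation}
\label{eq:identity}
y+F_j+A_{y'}\;=\;y'+A_y+(F_j-T_y)+T_{y'},
\end{equation}
because both sides equal $y+y'+F_j+T_{y'}$.

Start from $M+y+W$ and insert $F_j$ and $A_{y'}$. By \eqref{eq:chain} this costs
at most $(6a,\delta)$, as $1+e^{3a}\le3$. Rewrite the result using
\eqref{eq:identity}. Now delete $A_y$, and then delete the digits of $F_j-T_y$
and of $T_{y'}$ one at a time. At most three digits are deleted at each position
$k$, and $3\sum_k\eps_k\le9\eps/16$. Therefore
\[
M+y+W\;\preceq_{6a,\,\delta}\;M+y+F_j+A_{y'}+W\;\preceq_{a+9\eps/16,\,0}\;M+y'+W .
\]
Since $7a+9\eps/16\le\eps$, applying \eqref{eq:chain} and averaging over the
rounding gives $\mathcal M(D)\preceq_{\eps,\delta}\mathcal M(D')$.

\medskip\noindent\textit{Utility.}
Fix $j$ and write $t=t_j$. The atoms $F_j$ and $A_y$ sum to zero, so
\[
2^{-j}(\widetilde S_j-S_j)=R+\sum_{k=0}^b2^{-k}(G_k^+-G_k^-),
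\qquad
R=\sum_{i:\,x_i\in I_j}\big(v_i-x_i/2^j\big),
\]
where $G_k^\pm\sim\NB(1,\eps_k)$ is the count of the single-digit atom
$(j,\pm2^{-k})$.

If $2^b\ge U$, then $b\ge j$, no rounding occurs, and $R=0$. Otherwise
$2^b\ge\eps\sqrt n$, and Hoeffding's inequality with $h=2^{-b}$ gives
$\Pr[|R|>t/\eps]\le2e^{-2t^2}\le2e^{-t}$. Next, $0\le G_k^\pm\le(t+k)/\eps_k$ for
all $k$ and both signs, except with probability at most
$2\sum_ke^{-t-k}\le4e^{-t}$. When all these bounds hold,
\[
2^{-j}|\widetilde S_j-S_j|
\le\frac t\eps+\frac{16}{\eps}\sum_{k\ge0}\Big(\frac34\Big)^k(t+k)
=\frac{t+16(4t+12)}{\eps}\le\frac{129\,t}{\eps},
\]
using $t>3$. So $|\widetilde S_j-S_j|\le\theta_j$ for all $j$ simultaneously,
except with probability at most
$\sum_j6e^{-t_j}=\beta\sum_j(j+2)^{-2}\le\beta$.

Assume this event. A sub-domain with $S_j=0$ is discarded and contributes no
error. In particular, the output is exact if $\Max(D)=0$. Any other sub-domain
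contributes at most $\theta_j$ if it is kept, and
$S_j\le\widetilde S_j+\theta_j\le2\theta_j$ if it is discarded. For
$\Max(D)\ge1$ we have $S_j=0$ whenever $j>J:=\lceil\log\Max(D)\rceil$, so the
total error is at most
\[
2\sum_{j=0}^J\theta_j\le4\theta_J
=O\Big(\frac{\Max(D)}{\eps}\log\frac{J+2}{\beta}\Big).
\]

\medskip\noindent\textit{Communication.}
Consider the messages of $W$ with one label. The single-digit atoms contribute at
most $2\sum_{k\le b}1/\eps_k=O(2^b/a)$ messages in expectation. There are $2^b+2$
other atoms, each of size at most $2(b+1)$ and expected count at most $r/a$.
There are $L+1$ labels, and the $n$ users share the noise equally. Each user
therefore sends
\[
1+O\Big(\frac{(L+1)(b+1)\,2^b\,r}{a\,n}\Big)
\]
messages in expectation. By the definition of $b$, we have $b\le L$ and
$2^b\le2(1+\eps)\sqrt n$, so $b+1=O(B)$. Together with $1/a\le16(1+\eps)/\eps$,
this gives the stated count. A value is one of $2^{b+1}+1$ numbers, so it fits in
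$b+2$ bits.
\end{proof}

\section{Conclusion}

We have proved the sum estimation guarantees of \cite{DLFSY24} without a
summation subroutine. Once every binary position has its own noise, a dummy value
can be cancelled by its binary expansion, and privacy reduces to
identity~\eqref{eq:identity}. The argument does not recover the sharp constant of
\cite{GKMPS21}, whose worst-case error is within a factor $1+o(1)$ of that of the
Laplace mechanism. It would be interesting to find an equally short proof of that
result.

\begin{thebibliography}{DLFSY24x}
\small

\bibitem[BBGN19]{BBGN19}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
The privacy blanket of the shuffle model. In \emph{CRYPTO}, 2019.

\bibitem[BBGN20]{BBGN20}
B.~Balle, J.~Bell, A.~Gasc\'on, and K.~Nissim.
Private summation in the multi-message shuffle model. In \emph{CCS}, 2020.

\bibitem[BEM+17]{BEM17}
A.~Bittau, \'U.~Erlingsson, P.~Maniatis, I.~Mironov, A.~Raghunathan, D.~Lie,
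M.~Rudominer, U.~Kode, J.~Tinn\'es, and B.~Seefeld.
Prochlo: Strong privacy for analytics in the crowd. In \emph{SOSP}, 2017.

\bibitem[CSU+19]{CSU19}
A.~Cheu, A.~Smith, J.~Ullman, D.~Zeber, and M.~Zhilyaev.
Distributed differential privacy via shuffling. In \emph{EUROCRYPT}, 2019.

\bibitem[DJ94]{DJ94}
D.~L. Donoho and I.~M. Johnstone.
Ideal spatial adaptation by wavelet shrinkage.
\emph{Biometrika}, 81(3):425--455, 1994.

\bibitem[DLF+24]{DLFSY24}
W.~Dong, Q.~Luo, G.~Fanti, E.~Shi, and K.~Yi.
Almost instance-optimal clipping for summation problems in the shuffle model of
differential privacy. arXiv:2403.10116, 2024.

\bibitem[DY23]{DY23}
W.~Dong and K.~Yi. Universal private estimators. In \emph{PODS}, 2023.

\bibitem[EFM+19]{EFM19}
\'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, and
A.~Thakurta. Amplification by shuffling: From local to central differential
privacy via anonymity. In \emph{SODA}, 2019.

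\bibitem[GGK+20]{GGK20}
B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, R.~Pagh, and A.~Velingker.
Pure differentially private summation from anonymous messages.
In \emph{ITC}, 2020. arXiv:2002.01919.

\bibitem[GKM24]{GKM24}
B.~Ghazi, R.~Kumar, and P.~Manurangsi.
Pure-DP aggregation in the shuffle model: Error-optimal and
communication-efficient. In \emph{ITC}, 2024. arXiv:2305.17634.

\bibitem[GKMP20]{GKMP20}
B.~Ghazi, R.~Kumar, P.~Manurangsi, and R.~Pagh.
Private counting from anonymous messages: Near-optimal accuracy with vanishing
communication overhead. In \emph{ICML}, 2020. Numbering as in arXiv:2106.04247.

\bibitem[GKM+21]{GKMPS21}
B.~Ghazi, R.~Kumar, P.~Manurangsi, R.~Pagh, and A.~Sinha.
Differentially private aggregation in the shuffle model: Almost central accuracy
in almost a single message. In \emph{ICML}, 2021. Numbering as in
arXiv:2109.13158.

\bibitem[GMPV20]{GMPV20}
B.~Ghazi, P.~Manurangsi, R.~Pagh, and A.~Velingker.
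Private aggregation from fewer anonymous messages. In \emph{EUROCRYPT}, 2020.

\bibitem[HLY21]{HLY21}
Z.~Huang, Y.~Liang, and K.~Yi.
Instance-optimal mean estimation under differential privacy.
In \emph{NeurIPS}, 2021.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\end{thebibliography}
\end{document}
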